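\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\limp}{\Rightarrow}
\newcommand{\eqdef}{\triangleq}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vq}{\vec{q}}
\newcommand{\vx}{\vec{x}}
\newcommand{\va}{\vec{a}}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\Name}{\mathit{Name}}
\newcommand{\Blk}{\mathit{Blk}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\InvOk}{\mathit{InvOk}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Unch}{\mathit{Unch}}
\newcommand{\Ob}{\mathit{Ob}}
\newcommand{\VC}{\mathit{VC}}
\newcommand{\Emb}{\mathit{Emb}}
\newcommand{\id}{\mathit{id}}
\newcommand{\hit}{\mathit{hit}}
\newcommand{\var}{\mathit{var}}
\newcommand{\btw}{\mathit{btw}}
\newcommand{\adj}{\mathit{adj}}
\newcommand{\fnext}{\mathit{next}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\lo}{\mathit{lo}}
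\newcommand{\hi}{\mathit{hi}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\Black}{\mathit{Black}}
\newcommand{\tu}{\mathsf{u}}
\newcommand{\tv}{\mathsf{v}}
\newcommand{\tw}{\mathsf{w}}

\title{When Is Local Reasoning Complete for Parameterized First Order Protocols?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ashmore, Gurfinkel and Trefler reduce the inductiveness of an invariant over a family of networks to validity in First Order Logic (FOL). Their completeness theorem requires the invariant and the initial condition to be \emph{completable}. We determine on which topologies a complete rule exists without this hypothesis. We consider formulae that are universal over processes and see the network only through its topological predicates. We extend their rule with witness processes, and show that on every topology it proves exactly what can be proved from some sound first order axiomatization.

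Now fix the number $m$ of process variables, at least two and at least the arity of the predicates. A single finite scheme of conditions is complete for all protocols and invariants if and only if the suitably marked networks have finitely many minimal members under embedding. If they do not, and the networks can be enumerated, then inductiveness is $\Pi^0_2$-complete, so no effective proof system is sound and complete. For topologies that are definable from their predicates in monadic second order logic, and interpretable in trees, we decide which case holds. Either there is a computable cutoff linear in $m$, or from some $m$ on inductiveness is undecidable even for effectively propositional protocols.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A parameterized protocol must be correct on every network in an infinite family, called its topology. The usual proof is an inductive invariant that quantifies universally over processes. Ivy~\cite{ivy} checks such invariants in First Order Logic (FOL), preferably within the decidable fragment of Effectively Propositional Reasoning (EPR). To do so, it needs first order axioms for the topology.

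Ashmore, Gurfinkel and Trefler~\cite{agt} replace the axioms by an oracle. Their verification condition (VC) mentions only the neighbourhood of the moving process and one tuple at which the invariant is checked. They prove that it is sound, and that it is complete when the initial condition and the invariant are \emph{completable}: a state that satisfies the formula on part of a network must extend to the whole network. This is a semantic hypothesis on each candidate invariant, and they point out that it fails for their own leader election example. Without it, a failed VC need not indicate a real counterexample to induction.

In this paper, we replace completability by a condition on the topology alone, and prove that the condition is necessary. A \emph{site} is a network in which we mark the neighbourhood of the moving process and the $m$-tuple being checked, and then keep only the topological predicates and the marks. Let $\beta(m)$ be the supremum of the sizes of those sites in which no smaller site embeds. Throughout, formulae have no inner quantifiers over processes, invariants do not use link functions, and states do not store processes. Completeness refers to checking a given invariant, not to finding one.

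We make three contributions. First, in Sec.~\ref{sec:rule} we give a rule whose VC may mention additional witness processes. On every topology, it proves exactly the invariants that can be proved from some sound first order axiomatization (Theorem~\ref{thm:relative}). No completability is needed.

Second, in Sec.~\ref{sec:props} we prove a dichotomy for every $m\ge\max(k,2)$, where $k$ bounds the arity of the topological predicates. If $\beta(m)$ is finite, one VC scheme is complete for all protocols and invariants, and $\beta(m)$ is the least cutoff (Theorem~\ref{thm:basis}). If it is infinite and the sites can be enumerated, inductiveness is $\Pi^0_2$-complete (Theorem~\ref{thm:pi2}). Thus, for enumerable topologies, our rule is complete whenever any sound effective rule is.

Third, in Sec.~\ref{sec:regular} we treat \emph{regular} topologies. These are definable from their predicates in Monadic Second Order logic (MSO) and MSO-interpretable in trees. Here $\beta$ is computable, and it is either linearly bounded or eventually infinite (Theorem~\ref{thm:decide}). For $m\ge\max(k,2)$, inductiveness of EPR protocols and invariants is decidable exactly when $\beta(m)$ is finite (Theorem~\ref{thm:epr}). This equivalence fails for some non-regular topologies.

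We revisit both examples of~\cite{agt}. Red-black rings, our running example, have least cutoff $2m+2$ for $m\ge2$. For leader election (Sec.~\ref{sec:le}), rings of three and four processes settle the inductiveness of every invariant with three process variables.

\section{Preliminaries}
\label{sec:background}

\paragraph{FOL and EPR.}
We use many-sorted FOL with equality and non-empty sorts. One sort, $\Proc$, holds the processes. The others are \emph{data sorts}, and may be infinite. An \emph{embedding} is an injective map that preserves constants, and preserves and reflects predicates. The \emph{diagram} of a relational structure is the set of all literals, including equalities and disequalities, that hold of its elements. A signature is \emph{stratified} if the graph leading from the argument sorts of each function to its result sort is acyclic. Satisfiability of $\exists^*\forall^*$ sentences over stratified signatures is decidable. As in~\cite{ivy}, we work with this form of EPR.

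\paragraph{Computability.}
The set of machines that do not halt on blank input is $\Pi^0_1$-complete. The set of machines that halt on infinitely many inputs is $\Pi^0_2$-complete, and no $\Pi^0_2$-complete set is recursively enumerable relative to the halting problem~\cite{soare}.

Robinson arithmetic $\mathsf{Q}$ is a finite theory, true in $\mathbb{N}$, with the following properties~\cite{hp}. It proves every true $\Sigma_1$ sentence. Every decidable relation has a \emph{representing} formula, which $\mathsf{Q}$ proves at the numerals of tuples in the relation and refutes at all other numerals. Finally, $\mathsf{Q}$ proves that distinct numerals are unequal, and that $u\le\bar n$ holds iff $u$ is one of $\bar0,\dots,\bar n$.

\paragraph{Trees.}
Trees are finite, rooted, and labelled from a finite alphabet. An MSO formula over binary trees, with its free variables coded in the labels, can be translated effectively into a deterministic bottom-up automaton~\cite{tw}. The vectors of label counts of the accepted trees form an effectively \emph{semilinear} set, by Parikh's theorem~\cite{parikh} applied to the trees written as terms. That is, they form a finite union of components, each generated from a base vector by adding any number of copies of finitely many periods.

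We also use Kruskal's theorem~\cite{kruskal} in the following form. In any infinite sequence of trees of arbitrary branching over a finite alphabet, some tree embeds in a later one with respect to the labels and the ancestor order.

\section{First-Order Protocols}
\label{sec:fo-prot}

We recall the model of~\cite{agt}. A topological signature $\Sigma_\cC=\Sigma_E\uplus\Sigma_T$ consists of unary functions $f_1,\dots,f_d$ on $\Proc$, called \emph{links}, and finitely many predicates on $\Proc$ of arity at most $k$. We write $f_0(p)$ for $p$, and let $\Mod(p)=\{f_0(p),\dots,f_d(p)\}$.

\begin{definition}
A \emph{network} is a finite $\Sigma_\cC$-structure. A \emph{topology} $\cC$ is a non-empty class of networks.
\end{definition}

\begin{example}
The red-black rings are the rings of even size at least four whose processes alternate in colour. The links are $\mathit{left}$ and $\mathit{right}$, and the predicates are $\Red$ and $\Black$. \qed
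\end{example}

\paragraph{Protocols and invariants.}
A protocol adds a background signature $\Sigma_B$ over the data sorts and a state signature $\Sigma_S$. A state symbol takes a process as its first argument. Its other arguments, and its value if it is a function, are data. Primed state symbols describe the post-state. All other symbols are shared by the pre-state and the post-state. The formula $\Unch(y)$ says that each state symbol agrees with its primed copy at process $y$.

A formula is \emph{local} if it contains no links and no quantifiers over $\Proc$. It may use $\Sigma_T$, equality of processes, and arbitrary quantification over data.

\begin{definition}
An \emph{instance} of width $m\ge1$ consists of finite signatures $\Sigma_B$ and $\Sigma_S$ and local formulae $\Init(\vx)$, $\Step(y_0,\dots,y_d)$ and $\Inv(\vx)$, where $\vx=x_1,\dots,x_m$. Only $\Step$ may use primed symbols. It is an \emph{EPR instance} if $\Init$ and $\Inv$ are universal, $\Step$ is $\exists^*\forall^*$, and $\Sigma_B\uplus\Sigma_S$ is stratified.
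\end{definition}

The transition relation and the inductiveness condition are
\begin{align*}
\tau\eqdef{}&\exists p\cdot\Step(f_0(p),\dots,f_d(p))\wedge\forall y\cdot(y\notin\Mod(p)\limp\Unch(y)),\\
\InvOk\eqdef{}&((\forall\vx\cdot\Init)\limp(\forall\vx\cdot\Inv))\wedge((\forall\vx\cdot\Inv)\wedge\tau\limp(\forall\vx\cdot\Inv')).
\end{align*}
An instance is \emph{inductive on} a $\Sigma_\cC$-structure $H$ if $\InvOk$ holds in every expansion of $H$. It is \emph{inductive}, written $\models_\cC\InvOk$, if it is inductive on every network of $\cC$. A number $n$ is a \emph{cutoff} for width $m$ if every instance of that width that is inductive on the networks of $\cC$ with at most $n$ processes is inductive.

A formula $\varphi(\vx)$ is \emph{completable} if the following holds for every network of $\cC$, every set $U$ of its processes, and every background. Any state on $U$ that satisfies $\varphi$ at all tuples from $U$ extends to a state on the network that satisfies $\varphi$ at all tuples.

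In~\cite{agt}, the width is $k$, and $\Init$ and $\Inv$ have the guarded form $\bigwedge_{T\in\Sigma_T}(T(\vx)\limp\varphi_T(\vx))$, where $\varphi_T$ has no topological symbols. We allow any width and any use of the predicates. We also make explicit the absence of inner process quantifiers and of process-valued state, on which the small model property of~\cite{agt} relies.

\section{Verifying FO-Protocols using Covers}
\label{sec:rule}

In this section, we describe the proof rule. We fix a topology $\cC$ and a width $m$.

\begin{definition}
A \emph{marked structure} is a $\Sigma_T$-structure with distinguished elements $\va=a_0,\dots,a_d$ and $\vq=q_1,\dots,q_m$, its \emph{marks}, such that $q_i=a_j$ for some $i,j$. A \emph{window} is a finite marked structure.

Let $H$ be a $\Sigma_\cC$-structure, $p$ a process, and $\vq$ a tuple that meets $\Mod(p)$. The \emph{site} $H[p,\vq]$ is the marked structure obtained by setting $a_j=f_j(p)$ and forgetting the links. Unless $H$ is specified, a site means a site of a network of $\cC$.
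\end{definition}

Marks are treated as constants, so embeddings preserve them. We identify isomorphic marked structures.

Given a window $W$, take a process variable $z_u$ for each element $u$, and write $z_{\vec u}$ for the tuple of variables that corresponds to $\vec u$. Let $\Delta_W$ be the conjunction of the diagram of $W$ in these variables. The \emph{obligation} $\Ob(W)$ is the conjunction of the universal closures of
\begin{gather*}
\Delta_W\wedge\bigwedge_{\vec u\in W^m}\Init(z_{\vec u})\ \limp\ \Inv(z_{\vq}),\\
\Delta_W\wedge\bigwedge_{\vec u\in W^m}\Inv(z_{\vec u})\wedge\Step(z_{\va})\wedge\bigwedge_{u\notin\va}\Unch(z_u)\ \limp\ \Inv'(z_{\vq}).
\end{gather*}
This is a sentence of pure FOL. For an EPR instance its negation is in EPR, so its validity is decidable.

\begin{definition}
A \emph{cover} is a finite set $\cW$ of windows such that, for every site, some member of $\cW$ embeds in it. Its verification condition is $\VC_\cW\eqdef\bigwedge_{W\in\cW}\Ob(W)$. The cover is \emph{complete} if $\VC_\cW$ is valid for every inductive instance of width $m$.
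\end{definition}

To apply the rule, we choose $\cW$, ask an oracle for the topology whether $\cW$ is a cover, and prove $\VC_\cW$. The question to the oracle does not mention the protocol.

Restricting every site to its marks gives the \emph{bare cover}. Its VC is the counterpart of the VC of~\cite{agt}, with diagrams in place of their characteristic formulae. Other covers contain unmarked witness processes, which can be essential.

\begin{example}
On red-black rings, let $\Init(x,y)$ say that the data sort has three values and that $\Black(x)\wedge x\ne y\limp\var(x)\ne\var(y)$. Let $\Step$ change nothing, and let $\Inv(x,y)$ be $\Red(x)\wedge\Red(y)\limp\var(x)=\var(y)$. Every ring has two black processes, which leave a single value for the red ones. Hence the instance is inductive.

The bare cover fails. It contains a window with one black process $a_0$ and its two red neighbours as $\vq$, and there the red values can differ. Adding an unmarked black process to each window that has only one gives a cover with a valid VC. \qed
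\end{example}

\section{Soundness and Completeness}
\label{sec:props}

We first show that the rule is sound and complete relative to first order axiomatizations. We then characterize the topologies on which it is complete outright.

\paragraph{Soundness.}
A \emph{violation} on a marked structure $A$ is an interpretation of the data sorts and the background, together with a pre-state and a post-state on $A$, such that one of the following holds.
\begin{itemize}
\item[(I)] $\Init$ holds at all tuples, and $\Inv(\vq)$ fails.
\item[(S)] $\Inv$ holds at all tuples, $\Step(\va)$ holds, $\Unch$ holds outside $\va$, and $\Inv'(\vq)$ fails.
\end{itemize}

\begin{lemma}\label{lem:restrict}
\begin{enumerate}
\item[(a)] If $A$ embeds in $A'$ and $A'$ has a violation, then so does $A$.
\item[(b)] $\Ob(W)$ is valid iff the window $W$ has no violation.
\item[(c)] An instance is inductive on a $\Sigma_\cC$-structure $H$, finite or not, iff no site of $H$ has a violation.
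\end{enumerate}
\end{lemma}
\begin{proof}
Once the data sorts and the background are fixed, the truth of a local formula at a tuple depends only on the states of its processes and on the atoms over $\Sigma_T\cup\{=\}$ that hold among them. No state or background symbol returns a process, so the other processes may be deleted. This gives (a). It also shows that a countermodel of $\Ob(W)$ restricts to a violation on $W$. Conversely, a violation on $W$ falsifies $\Ob(W)$ at $z_u=u$. This gives (b).

For (c), a violation on a site of $H$ falsifies $\InvOk$ by definition. Conversely, if the first conjunct of $\InvOk$ fails at $\vq$, then $H[q_1,\vq]$ has a violation of type (I). Suppose that the second conjunct fails at $\vq$ after a step of $p$. Since $\Inv(\vq)$ holds and $\Inv'(\vq)$ does not, some $q_i$ has changed its state. Thus $\vq$ meets $\Mod(p)$, and $H[p,\vq]$ has a violation of type (S). \qed
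\end{proof}

\begin{theorem}\label{thm:sound}
If $\cW$ is a cover and $\models\VC_\cW$, then $\models_\cC\InvOk$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:restrict}(b), no member of $\cW$ has a violation. By (a), no site has one. Now apply (c). \qed
\end{proof}

\paragraph{Relative completeness.}
The completeness theorem of~\cite{agt} takes the following form for covers, with essentially their proof.

\begin{proposition}
If $\models_\cC\InvOk$ and both $\Init$ and $\Inv$ are completable, then the VC of the bare cover is valid.
\end{proposition}
\begin{proof}
Suppose that the restriction of a site to its marks has a violation. Extend the pre-state to the site by completability, using $\Init$ for type (I) and $\Inv$ for type (S). Let the added processes keep their states in the post-state. This is a violation on the site, contrary to Lemma~\ref{lem:restrict}(c). \qed
\end{proof}

We now drop completability. A \emph{sound axiomatization} of $\cC$ is an FOL sentence $\alpha$ such that every network of $\cC$ has an expansion that satisfies $\alpha$. Besides $\Sigma_\cC$, it may use auxiliary sorts and symbols that do not occur in the instance. We need one lemma about infinite marked structures.

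\begin{lemma}\label{lem:compact}
If every window that embeds in a marked structure $A$ has a violation, then so does $A$.
\end{lemma}
\begin{proof}
Name each element of $A$ by a constant. Let $\Theta_I$ consist of the diagram of $A$ and condition (I), written with one sentence for each tuple of constants. Define $\Theta_S$ from (S) in the same way.

Suppose that both sets are unsatisfiable. By compactness, each has an unsatisfiable finite subset. The marks and the elements named in these two subsets induce a window with no violation, a contradiction. Hence one of the sets has a model. Deleting its unnamed processes leaves a violation on $A$. \qed
\end{proof}

\begin{theorem}\label{thm:relative}
For every topology $\cC$ and every instance, the following are equivalent.
\begin{enumerate}
\item[(i)] $\models\VC_\cW$ for some cover $\cW$.
\item[(ii)] $\models\alpha\limp\InvOk$ for some sound axiomatization $\alpha$ of $\cC$.
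\end{enumerate}
\end{theorem}
\begin{proof}
Let $\eta(p,\vq)$ say that $\vq$ meets $\Mod(p)$. For a window $W$, let $\varepsilon_W(p,\vq)$ be the existential $\Sigma_\cC$-formula saying that $W$ embeds in the site given by $p$ and $\vq$.

Assume (i), and let $\alpha$ be $\forall p,\vq\cdot(\eta\limp\bigvee_{W\in\cW}\varepsilon_W)$. It is sound because $\cW$ is a cover. If $H\models\alpha$, then a window without violations embeds in each site of $H$. By Lemma~\ref{lem:restrict}, the instance is inductive on $H$. This is (ii).

Assume that (i) fails, and let $\alpha$ be any sound axiomatization. Let $\mathcal{N}$ be the set of windows without violations. No finite subset of $\mathcal{N}$ is a cover. Hence, with $p$ and $\vq$ read as constants, every finite subset of
\[
\{\alpha,\eta\}\cup\{\neg\varepsilon_W\mid W\in\mathcal{N}\}
\]
holds in an expansion of some network of $\cC$. By compactness, the whole set has a model $H$. Every window that embeds in $H[p,\vq]$ has a violation, so $H[p,\vq]$ has one by Lemma~\ref{lem:compact}. This violation interprets only sorts and symbols that are absent from $\alpha$. It therefore expands $H$ to a model of $\alpha\wedge\neg\InvOk$, and (ii) fails. \qed
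\end{proof}

\paragraph{Completeness and cutoffs.}
A site is \emph{minimal} if no site with fewer elements embeds in it. Any embedding of a site in a minimal site is thus an isomorphism. The \emph{basis} of $\cC$ at width $m$ is the set of minimal sites, and $\beta(m)\in\mathbb{N}\cup\{\infty\}$ is the supremum of their sizes. The basis is finite iff $\beta(m)<\infty$.

\begin{example}
Take a site of a red-black ring. Since links are forgotten, a subset that contains the marks is again a site iff it has equally many red and black processes. At most $m+1$ marked processes share a colour: the two neighbours of $p$ and $m-1$ further entries of $\vq$. This bound is attained, so $\beta(m)=2m+2$. \qed
\end{example}

All our lower bounds rest on one construction. Let $\psi$ be a sentence over a background signature with a sort $\Name$, a copy $\hat T$ on $\Name$ of each $T\in\Sigma_T$, and constants $\hat a_j,\hat q_i$ of that sort. It may use other data sorts and symbols too. A window \emph{embeds in a model} of $\psi$ if it embeds in the structure that the hatted symbols define on $\Name$.

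\begin{lemma}\label{lem:encode}
Let $m\ge\max(k,2)$. From $\psi$ one can compute an instance $I_\psi$ of width $m$ such that a window has a violation iff it embeds in a model of $\psi$. Hence $I_\psi$ is inductive iff no site embeds in a model of $\psi$. If $\psi$ is universal and its signature is stratified, then $I_\psi$ is an EPR instance.
\end{lemma}
\begin{proof}
The state symbols are a function $\id:\Proc\to\Name$ and a unary predicate $\hit$. Writing $r_T$ for the arity of $T$, let
\begin{align*}
\Inv(\vx)\eqdef{}&\psi\wedge(\id(x_1)=\id(x_2)\limp x_1=x_2)\\
&\wedge\bigwedge_{T\in\Sigma_T}\big(T(x_1,\dots,x_{r_T})\Leftrightarrow\hat T(\id(x_1),\dots,\id(x_{r_T}))\big)\\
&\wedge\neg\Big(\bigwedge_{i=1}^m\id(x_i)=\hat q_i\ \wedge\ \bigvee_{i=1}^m\hit(x_i)\Big),\\
\Step(\vec y)\eqdef{}&\bigwedge_{j=0}^d\big(\id(y_j)=\hat a_j\wedge\id'(y_j)=\id(y_j)\wedge\hit'(y_j)\big),
\end{align*}
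and let $\Init\eqdef\Inv$. The claim about EPR is immediate.

A violation on a window $W$ must have type (S). Since $\Inv$ holds at all tuples, the background satisfies $\psi$, and $\id$ is injective and preserves and reflects the predicates. By $\Step$, we have $\id(a_j)=\hat a_j$. No identifier changes, so only the last conjunct of $\Inv'(\vq)$ can fail. This gives $\id(q_i)=\hat q_i$ for all $i$. Thus $\id$ is an embedding.

Conversely, given an embedding of $W$ in a model of $\psi$, use it as both $\id$ and $\id'$. Let $\hit$ be empty, and let $\hit'$ hold exactly on $\va$. Some $q_i$ lies in $\va$, so this is a violation of type (S). \qed
\end{proof}

Suppose that the predicates all have arity $k\ge2$ and partition the $k$-tuples, as in Definition~1 of~\cite{agt}, and that $m=k$. Splitting on the class of $\vx$ then puts $I_\psi$ in guarded form. In that setting, our lower bounds also hold for the original format of invariants.

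\begin{theorem}\label{thm:basis}
Let $\cC$ be any topology, and let $m\ge\max(k,2)$.
\begin{enumerate}
\item[(a)] If $\beta(m)<\infty$, then the basis is a complete cover, and $\beta(m)$ is the least cutoff for width $m$.
\item[(b)] If $\beta(m)=\infty$, then there is no complete cover and no cutoff for width $m$.
\end{enumerate}
\end{theorem}
\begin{proof}
A minimal site embeds in every site, so a finite basis is a cover. Its members are sites of networks with at most $\beta(m)$ processes. If an instance is inductive on these networks, then the VC of the basis is valid by Lemma~\ref{lem:restrict}. Hence the basis is complete and, by Theorem~\ref{thm:sound}, $\beta(m)$ is a cutoff.

For a window $W$, let $\psi_W$ say that the structure on $\Name$ is isomorphic to $W$. If $S$ is a minimal site, then $S$ is the only site on which $I_{\psi_S}$ has a violation. This instance fails on a network of size $|S|$ and on no smaller one. Hence every cutoff is at least $\beta(m)$.

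Finally, let $\cW$ be a complete cover, and let $W\in\cW$. The instance $I_{\psi_W}$ has a violation on $W$, so its VC is invalid. By completeness it is not inductive, so some site embeds in $W$. Now let $S$ be a minimal site. Some $W\in\cW$ embeds in $S$, and a site embeds in $W$, which forces $|S|=|W|$. Thus $\beta(m)<\infty$. \qed
\end{proof}

\paragraph{No other rule does better.}
Theorem~\ref{thm:basis}(b) leaves open whether the cover could depend on the instance, or whether a different rule could be complete. For enumerable topologies, the next theorem excludes both. Its proof packs an enumerable theory into one sentence by means of auxiliary symbols, an idea due to Kleene and to Craig and Vaught~\cite{kleene,cv}.

\begin{theorem}\label{thm:pi2}
Let $m\ge\max(k,2)$. Suppose that $\beta(m)=\infty$ and that an algorithm enumerates the sites of width $m$. Then the set of inductive instances of width $m$ is $\Pi^0_2$-complete.
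\end{theorem}
\begin{proof}
Let $S_0,S_1,\dots$ be the enumeration. An instance is inductive iff every $\Ob(S_i)$ has a proof in FOL. This is a $\Pi^0_2$ condition.

For hardness, effectively code each window on $\{0,\dots,n\}$ by a number $c\ge n$, so that its elements, predicates and marks are decidable from $c$. Given a machine $e$, let $X_e$ be the set of codes of those $S_i$ for which $e$ halts on more than $i$ inputs. We can compute from $e$ a $\Sigma_1$ formula $\sigma_e(c)$ that defines $X_e$ in $\mathbb{N}$.

Besides $\Name$, we use a sort of numbers and a sort of arrays, with a function $r[u]$ that returns the name stored in array $r$ at number $u$. Let $\theta$ be the conjunction of $\mathsf{Q}$ and
\[
\forall r,u,x\cdot\exists s\cdot s[u]=x\wedge\forall v\cdot(v\ne u\limp s[v]=r[v]).
\]
Using representing formulae, and number quantifiers bounded by $c$, write a formula $\Emb(c,r)$ that states the following about the window with code $c$:
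\begin{itemize}
\item $r[u]\ne r[v]$ for all distinct elements $u,v$;
\item $\hat T(r[u_1],\dots,r[u_{r_T}])$ holds iff $T(\vec u)$ does, for all $T$ and all elements $\vec u$;
\item if $u$ carries a mark, then $r[u]$ is the corresponding hatted constant.
\end{itemize}
Consider any model of $\theta$ and any code $c\in\mathbb{N}$. By the properties of $\mathsf{Q}$, the formula $\Emb(\bar c,r)$ holds iff $u\mapsto r[\bar u]$ is an embedding of the window. By the array axiom, every assignment of names to finitely many numerals is realized by an array. So $\exists r\cdot\Emb(\bar c,r)$ holds iff the window embeds in the model. Define
\[
\psi_e\eqdef\theta\wedge\forall c,r\cdot(\sigma_e(c)\limp\neg\Emb(c,r)).
\]

\emph{Case 1: $e$ halts on infinitely many inputs.} Every site has a code $c\in X_e$, and $\mathsf{Q}$ proves $\sigma_e(\bar c)$. Hence no site embeds in a model of $\psi_e$.

\emph{Case 2: $e$ halts on finitely many inputs.} Then $X_e$ is finite. Choose a minimal site $S$ larger than all the sites coded in $X_e$. None of them embeds in $S$. Interpret $\Name$ by $S$, the numbers by $\mathbb{N}$, and the arrays by all maps from $\mathbb{N}$ to $S$. This is a model of $\psi_e$ in which $S$ embeds.

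By Lemma~\ref{lem:encode}, $I_{\psi_e}$ is inductive iff $e$ halts on infinitely many inputs. \qed
\end{proof}

When the sites are enumerable, an oracle for the halting problem decides both FOL validity and the property of being a cover. So Theorem~\ref{thm:pi2} rules out a sound and complete proof system even if its proof checker may call oracles for both questions.

\paragraph{Topologies with a finite basis.}
The positive case of the dichotomy is broad. The next theorem places no restriction on the links or on which networks belong to the topology.

\begin{theorem}\label{thm:wqo}
Fix finitely many colours and, for each $T\in\Sigma_T$, a quantifier-free formula over the colours and a binary relation $\preceq$. Suppose that every network of $\cC$ admits a colouring and a rooted tree order $\preceq$ under which these formulae define its predicates. Then $\beta(m)<\infty$ for every $m$.
\end{theorem}
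\begin{proof}
View each site as a tree, labelling each process by its colour and the marks it carries. An embedding of these labelled trees is an embedding of sites. Distinct minimal sites do not embed in one another, so by Kruskal's theorem there are finitely many. \qed
\end{proof}

A linear order is a tree order. Hence the theorem applies to every topology whose predicates are unary, and to every topology whose predicates are colours and a cyclic order. It does not say how to compute the basis. We turn to that next.

\section{Regular Topologies}
\label{sec:regular}

A \emph{centred network} is the $\Sigma_T$-reduct of a network of $\cC$, together with constants $a_j=f_j(p)$ for one process $p$.

\begin{definition}
A topology is \emph{regular} if both of the following hold.
\begin{enumerate}
\item[(R1)] An MSO sentence $\mu$ over $\Sigma_T$ and $\va$ holds in a finite structure iff that structure is isomorphic to a centred network.
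\item[(R2)] There are MSO formulae $\kappa_T$ over binary trees, one for each $T\in\Sigma_T$, such that the $\Sigma_T$-reduct of every network is isomorphic to the structure that they define on some set of nodes of some tree.
\end{enumerate}
\end{definition}

Condition (R1) holds if $\cC$ is MSO-definable and its links are MSO-definable from its predicates. For graphs, (R2) amounts to bounded clique-width~\cite{ce}. For a regular topology, being a cover is an MSO statement about all trees, so the oracle of Sec.~\ref{sec:rule} can be implemented.

\paragraph{Computing the basis.}
We show that the dichotomy can be decided for each width, and also for all widths at once.

\begin{theorem}\label{thm:decide}
Given $\mu$ and the $\kappa_T$ of a regular topology, and given $m$, one can compute $\beta(m)\in\mathbb{N}\cup\{\infty\}$, and the basis if it is finite. Moreover, one can decide which of the following holds, and compute the constant in it.
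\begin{enumerate}
\item[(a)] There is $c$ such that $\beta(m)\le cm$ for all $m$.
\item[(b)] There is $m_0$ such that $\beta(m)=\infty$ for all $m\ge m_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Annotate a tree with a set $D$ of nodes, nodes $\va$ in $D$, and a set $X\subseteq D$ that meets $\va$. Let $L$ consist of the annotated trees in which the structure on $D$ satisfies $\mu$, while no substructure on a set $Y$ with $X\cup\va\subseteq Y\subsetneq D$ does. We obtain an MSO definition of $L$ by substituting the $\kappa_T$ into $\mu$ and relativizing its quantifiers.

A substructure of a site that contains the marks is itself a site iff it satisfies $\mu$. So the minimal sites of width $m$ are exactly those obtained from trees in $L$ by listing $X$ as an $m$-tuple $\vq$, with repetitions allowed. Let $R$ be the set of pairs $(|X|,|D|)$ that arise in $L$. It is effectively semilinear, and
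\[
\beta(m)=\sup\{y\mid(x,y)\in R,\ x\le m\}.
\]

Call a component of $R$ \emph{vertical} if it has a period $(0,y)$ with $y>0$. If some vertical component has a base $(x_0,y_0)$ with $x_0\le m$, then $\beta(m)=\infty$. Otherwise only finitely many pairs in $R$ have $x\le m$, and we can list them. We then find the basis by testing all windows of size at most $\beta(m)$ against $\mu$.

A vertical component gives (b). If there is none, then every non-zero period has a positive first coordinate. So does every base, since $X\ne\emptyset$. Let $c$ be the largest second coordinate of a base or a period. Then $y\le cx$ on all of $R$, which gives (a). \qed
\end{proof}

\paragraph{The EPR dichotomy.}
The instances built in Theorem~\ref{thm:pi2} use arithmetic. On regular topologies, an infinite basis causes undecidability even within EPR. The obstacle is that a universal sentence cannot require every element to have a successor. We use minimality of sites to supply this requirement.

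\begin{theorem}\label{thm:epr}
Let $\cC$ be regular, and let $m\ge\max(k,2)$. Inductiveness of EPR instances of width $m$ is decidable if $\beta(m)<\infty$, and $\Pi^0_1$-complete otherwise.
\end{theorem}
\begin{proof}
Validity of each obligation is decidable, so the first claim follows from Theorems~\ref{thm:sound} and~\ref{thm:basis}. The sites can be enumerated using $\mu$, so the problem is always in $\Pi^0_1$. Assume that $\beta(m)=\infty$. Given a Turing machine $M$, we construct a universal sentence $\psi_M$ over a stratified signature such that some site embeds in a model of $\psi_M$ iff $M$ halts. By Lemma~\ref{lem:encode}, this proves hardness.

\emph{Step 1: Pumping minimal sites.} Consider the trees, annotated with $D$, $\va$ and $\vq$, that represent minimal sites of width $m$. As in Theorem~\ref{thm:decide}, they are recognized by a deterministic automaton. Take one with $|D|$ large. Follow a branch from the root to a leaf, always moving to a child whose subtree has the most $D$-nodes. In one move the count drops from $n$ to no less than $(n-1)/2$. So, for large enough $|D|$, two nodes on the branch have different counts and the same automaton state.

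Cutting at these nodes writes the tree as $\tu\tv\tw$, where $\tu$ and $\tv$ are trees with one hole, and $\tv$ contains a $D$-node. For every $n\ge0$, the tree $\tu\tv^n\tw$ represents a minimal site $S_n$. Each mark occurs once in each of these trees, so $\tv$ carries no marks.

Now take the product of deterministic automata for the $\kappa_T$. A copy of $\tv$ that holds none of their free variables induces a map on the states of the product. Some positive power of this map is idempotent. We replace $\tv$ by that power, and redefine $S_n$ accordingly.

\emph{Step 2: Patterns.} Let $O_\tu,O_\tv,O_\tw$ be the sets of $D$-nodes of the three pieces, taken to be disjoint. An element of $S_n$ is a pair $(o,i)$ of an \emph{offset} and a \emph{block}. Here $i=0$ if $o\in O_\tu$, $1\le i\le n$ if $o\in O_\tv$, and $i=n+1$ if $o\in O_\tw$. The \emph{pattern} of a tuple $(o_1,i_1),\dots,(o_r,i_r)$ records its offsets, and the truth values of $i<j$ and of $j=i+1$ for all entries $i,j$ of the list $0,i_1,\dots,i_r,n+1$. There are finitely many patterns with $r\le k$.

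The truth of $T$ at a tuple depends only on its pattern, and not on $n$. Indeed, the pattern determines how the free variables are placed in $\tu$, in $\tw$ and in the occupied copies of $\tv$, and the order of those copies. It also determines whether each intervening run of unoccupied copies is empty. By idempotence, all non-empty runs act alike on the automaton. Call a pattern \emph{positive for $T$} if some tuple with this pattern satisfies $T$ in some $S_n$. This finite table does not depend on $M$.

\emph{Step 3: The sentence.} We may assume that $M$ is deterministic, starts on the leftmost cell of a blank one-way infinite tape, and never leaves the tape. We may also assume that it halts only on the leftmost cell, after which its configuration repeats. The \emph{content} of a cell is its symbol, together with the state if the head is there. A finite rule determines the next content of cell $j$ from the contents of cells $j-1,j,j+1$, or of cells $0,1$ when $j=0$.

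We use a second data sort $\Blk$, with constants $\lo,\hi$ and binary predicates $<$ and $\suc$. A function from $\Name$ to $\Blk$ gives the block of a name, and unary predicates on $\Name$ give its offset. Binary predicates on $\Blk$ assign contents to pairs (row, column). The sentence $\psi_M$ states the following.
\begin{enumerate}
\item[(A1)] The relation $<$ is a strict linear order with least element $\lo$ and greatest element $\hi$, and $\lo<\hi$. If $\suc(i,j)$, then $i<j$ and nothing lies strictly between them.
\item[(A2)] Each name has exactly one offset. It lies in $O_\tu$ iff the block is $\lo$, and in $O_\tw$ iff the block is $\hi$. Names with the same offset and block are equal. Each hatted constant has the offset of its mark.
\item[(A3)] $\hat T$ holds at a tuple iff its pattern is positive for $T$. Patterns are read with $\lo$, $\hi$ and $\suc(i,j)$ in place of $0$, $n+1$ and $j=i+1$.
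\item[(A4)] Each pair of blocks has exactly one content. Row $\lo$ is the initial configuration. The rule of $M$ is obeyed wherever the rows and columns it involves are consecutive under $\suc$, with $\lo$ as the leftmost column. The pair $(\hi,\lo)$ holds the halting state.
\end{enumerate}
All these statements are universal, and the signature is stratified.

\emph{Step 4: Correctness.} If $M$ halts within $n+1$ steps, then $S_n$ expands to a model of $\psi_M$. Take the blocks $0,\dots,n+1$ with the true successor relation, and fill in the contents from the run of $M$.

Conversely, suppose that a site $S$ embeds in a model of $\psi_M$. Keep only the image of $S$, the blocks of its elements, and $\lo$ and $\hi$. Since $\psi_M$ is universal, this finite substructure is still a model. Number its blocks in increasing order, starting from $0$. Advance by one when two consecutive blocks are related by $\suc$, and by two otherwise. Let $n+1$ be the number of $\hi$. By (A1), $\suc(i,j)$ holds iff the number of $j$ is one more than that of $i$.

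Map each name to the pair of its offset and its block number. By (A2), this is an injection into $S_n$ that preserves the marks. It preserves patterns, so by (A3) and Step~2 it is an embedding of $S$ in $S_n$. Since $S_n$ is minimal, the embedding is onto. Since $O_\tv\ne\emptyset$, no number was skipped. Thus $\suc$ is the true successor relation on $0,\dots,n+1$.

By (A4) and induction on $t$, the content at $(t,j)$ is that of cell $j$ at time $t$ whenever $t+j\le n+1$. The pair $(n+1,0)$ then shows that $M$ halts. \qed
\end{proof}

Theorem~\ref{thm:epr} does not extend to all topologies with decidable membership, as a diagonal construction shows.

\begin{proposition}
There is a topology with decidable membership such that $\beta(m)=\infty$ for all $m$, but inductiveness of EPR instances is decidable.
\end{proposition}
\begin{proof}
We use undirected graphs, with one edge predicate and no links. Let $C_\ell$ be the cycle of length $\ell$, and let $+$ be disjoint union. Enumerate the EPR instances as $I_0,I_1,\dots$, with widths $m_0,m_1,\dots$. We build networks $G_n$ and auxiliary graphs $F_n$, starting with $F_0$ empty.

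At stage $n$, choose $\ell\ge3$ greater than $m_0,\dots,m_n$ and than the size of every graph built so far. Test $I_n$ on the finitely many graphs $F_n+C_\ell+P$, where $P$ is a possibly empty disjoint union of paths with at most $m_n$ vertices in all. If $I_n$ is not inductive on one of them, take that graph as $G_n$, and let $F_{n+1}=F_n$. Otherwise, let $F_{n+1}=F_n+C_\ell$ and $G_n=F_{n+1}+C_{\ell+1}$.

The sizes of the $G_n$ increase, so membership in $\{G_n\mid n\ge0\}$ is decidable. The longest cycle of $G_n$ has a length that occurs in no other $G_j$. Hence all sites are minimal, and $\beta(m)=\infty$.

We claim that $I_n$ is inductive iff it is inductive on $G_0,\dots,G_n$, which is decidable. This is clear if a test failed at stage $n$. Otherwise, each later $G_j$ consists of $F_{n+1}$, some paths, and some cycles longer than $m_n$. A site of $G_j$ of width $m_n$ has at most $m_n$ marked vertices. Its restriction to $F_{n+1}$ and the marks is therefore a site of a tested graph. By Lemma~\ref{lem:restrict}, neither site has a violation. \qed
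\end{proof}

\section{Example: Leader Election Protocol}
\label{sec:le}

In the leader election protocol of~\cite{agt}, each process holds an identifier and a comparison value from a linear order. A step passes the larger of the two to the next process on a ring. The initial condition and the proposed invariant speak about triples of processes, and together with the step they form an EPR instance of width three.

\paragraph{Network topology.}
The networks are the rings with at least three processes. The only link is $\fnext$, and the only predicate is the ternary cyclic order $\btw$. This topology is regular: $\mu$ describes a cyclic order on at least three elements in which $a_1$ immediately follows $a_0$, and $\btw$ is definable on a tree with a single branch.

A site has at most $m+1$ marked processes. Keep these, and add one more process if there are only two. The result is again a site, because $\fnext(p)$ still immediately follows $p$. Conversely, a site is minimal if it has three processes or if all its processes are marked. Hence
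\[
\beta(m)=\max(3,m+1).
\]
By Theorem~\ref{thm:basis}, a candidate invariant of width three is inductive on all rings iff it is inductive on the rings of sizes three and four. Whether or not the candidate is completable, a countermodel to the VC of the basis yields a counterexample to induction on an actual ring.

\paragraph{Making the link visible.}
An invariant can refer to neighbours if we add a predicate $\adj(x,y)$ that means $y=\fnext(x)$. The topology remains regular, but no ring embeds in a longer one. All sites are then minimal. By Theorem~\ref{thm:epr}, inductiveness of EPR instances is undecidable at width three, and at width two if $\adj$ replaces $\btw$.

Here is an inductive instance that no cover proves. Let $\Init$ say that $\le$ is a linear order and that $\adj(x,y)\limp\var(x)\le\var(y)$. Let $\Inv$ be $\adj(x,y)\limp\var(x)=\var(y)$, and let $\Step$ change nothing. Given a cover, take a ring larger than all its windows, and the site with $\vq=(p,\fnext(p))$. A window of the cover embeds in this site and misses some process. Values that increase strictly around the ring, starting after that process, give a violation on the window. By Theorem~\ref{thm:relative}, no sound first order axiomatization of rings proves this instance either.

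\section{Related Work}
\label{sec:related}

The protocol model, the use of an oracle and the notion of completability are due to Ashmore, Gurfinkel and Trefler~\cite{agt}, who build on the compositional method of Namjoshi and Trefler~\cite{nt}. They derive completability for satisfiable invariants when the predicates are unary and the width is one. Theorems~\ref{thm:basis} and~\ref{thm:wqo} give complete covers for invariants that relate many processes, over unary predicates, cyclic orders and tree orders, with no completability hypothesis.

Restricting a counterexample to a small member of the family is an old argument. It underlies the small model theorem of Pnueli, Ruah and Zuck~\cite{prz}. Completeness of compositional proofs for universal invariants is studied by Namjoshi~\cite{namjoshi} and by Hoenicke, Majumdar and Podelski~\cite{hmp}. Cheng and Farzan~\cite{cf} give a complete reduction to local proofs under structural assumptions on the family of topologies, and use it to find invariants. The sufficiency of a finite basis follows the familiar restriction argument, and we claim no novelty for that idea. To our knowledge, what is new is Theorem~\ref{thm:relative}, the necessity of a finite basis for any effective rule, and the decidable classification of regular topologies. Our cutoffs concern the inductiveness of a given formula, unlike the cutoffs for temporal properties of Emerson and Namjoshi~\cite{en}.

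The finite basis condition is close to the bounded substructure property of Sankaran, Adsul and Chakraborty~\cite{sac,sankaran}, taken at quantifier rank zero. They use that property to prove preservation theorems, and establish it for classes of words and trees. Padon et al.~\cite{popl16} apply Kruskal's theorem to the inference of universal invariants. Feldman et al.~\cite{feldman} study instantiation methods and undecidability for checking invariants with quantifier alternation. In Theorem~\ref{thm:epr} the invariants are universal, and the undecidability comes from the topology.

MSO-definable topologies of bounded clique-width were used in parameterized verification by Aminof et al.~\cite{aminof}. The idea that an idempotent factor can only tell adjacent copies from distant ones is standard in the study of well-quasi-ordered classes of bounded clique-width. Dumas and Lopez~\cite{dl} decide labelled well-quasi-ordering for MSO interpretations of trees. We ask only whether the minimal sites are finitely many, and turn a negative answer into a simulation of Turing machines.

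\section{Conclusion}
\label{sec:conclusion}

With witness processes, local reasoning is as strong as any sound first order axiomatization of the topology. For enumerable topologies and widths $m\ge\max(k,2)$, it is complete exactly when the basis is finite, and otherwise no sound effective rule is complete. For regular topologies this criterion is decidable, and it also determines whether EPR instances can be checked.

Some questions remain. We have not determined the complexity of computing the basis. Our lower bounds let the invariant constrain every tuple, so formats that constrain only some tuples may admit complete rules on more topologies. Invariants with existential quantifiers over processes, and networks that change during execution, are not covered by our results.

\begin{thebibliography}{99}

\bibitem{aminof}
B.~Aminof, T.~Kotek, S.~Rubin, F.~Spegni, and H.~Veith.
Parameterized model checking of rendezvous systems.
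\emph{Distributed Computing}, 31, 2018.

\bibitem{agt}
R.~Ashmore, A.~Gurfinkel, and R.~Trefler.
Local reasoning for parameterized first order protocols.
In \emph{NFM}, 2019. arXiv:1903.03218.

\bibitem{cf}
R.~Cheng and A.~Farzan.
Complete local reasoning about parameterized programs over topologies.
Preprint, 2026.

\bibitem{ce}
B.~Courcelle and J.~Engelfriet.
\emph{Graph Structure and Monadic Second-Order Logic}.
Cambridge University Press, 2012.

\bibitem{cv}
W.~Craig and R.~L. Vaught.
Finite axiomatizability using additional predicates.
\emph{J. Symbolic Logic}, 23, 1958.

\bibitem{dl}
M.~Dumas and A.~Lopez.
Well-quasi-ordered classes of bounded clique-width.
arXiv:2601.18571, 2026.

\bibitem{en}
E.~A. Emerson and K.~S. Namjoshi.
Reasoning about rings.
In \emph{POPL}, 1995.

\bibitem{feldman}
Y.~M.~Y. Feldman, O.~Padon, N.~Immerman, M.~Sagiv, and S.~Shoham.
Bounded quantifier instantiation for checking inductive invariants.
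\emph{Logical Methods in Computer Science}, 15(3), 2019.

\bibitem{hp}
P.~H\'ajek and P.~Pudl\'ak.
\emph{Metamathematics of First-Order Arithmetic}.
Springer, 1993.

\bibitem{hmp}
J.~Hoenicke, R.~Majumdar, and A.~Podelski.
Thread modularity at many levels: a pearl in compositional verification.
In \emph{POPL}, 2017.

\bibitem{kleene}
S.~C. Kleene.
Finite axiomatizability of theories in the predicate calculus using additional predicate symbols.
\emph{Memoirs AMS}, 10, 1952.

\bibitem{kruskal}
J.~B. Kruskal.
Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture.
\emph{Trans. AMS}, 95, 1960.

\bibitem{namjoshi}
K.~S. Namjoshi.
Symmetry and completeness in the analysis of parameterized systems.
In \emph{VMCAI}, 2007.

\bibitem{nt}
K.~S. Namjoshi and R.~J. Trefler.
Parameterized compositional model checking.
In \emph{TACAS}, 2016.

\bibitem{popl16}
O.~Padon, N.~Immerman, S.~Shoham, A.~Karbyshev, and M.~Sagiv.
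Decidability of inferring inductive invariants.
In \emph{POPL}, 2016.

\bibitem{ivy}
O.~Padon, K.~L. McMillan, A.~Panda, M.~Sagiv, and S.~Shoham.
Ivy: safety verification by interactive generalization.
In \emph{PLDI}, 2016.

\bibitem{parikh}
R.~J. Parikh.
On context-free languages.
\emph{J. ACM}, 13(4), 1966.

\bibitem{prz}
A.~Pnueli, S.~Ruah, and L.~Zuck.
Automatic deductive verification with invisible invariants.
In \emph{TACAS}, 2001.

\bibitem{sankaran}
A.~Sankaran.
A generalization of the {\L}o\'s--Tarski preservation theorem.
arXiv:1609.06297, 2016.

\bibitem{sac}
A.~Sankaran, B.~Adsul, and S.~Chakraborty.
A generalization of the {\L}o\'s--Tarski preservation theorem over classes of finite structures.
arXiv:1401.5953, 2014.

\bibitem{soare}
R.~I. Soare.
\emph{Recursively Enumerable Sets and Degrees}.
Springer, 1987.

\bibitem{tw}
J.~W. Thatcher and J.~B. Wright.
Generalized finite automata theory with an application to a decision problem of second-order logic.
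\emph{Mathematical Systems Theory}, 2, 1968.

\end{thebibliography}
\end{document}
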